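\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmean}{\mathbf{m}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\IG}{\widehat{IG}}

\title{A short proof of the Integrated Gradient formulas for\\ Gaussian Processes with non-Gaussian likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian Process (GP) models handle counts and class labels by passing latent processes through an inverse link-function. Their predictions can be attributed to input features with Integrated Gradients. The main theorem of Seitz (2022) gives the mean attributions for five inverse links, three exactly and two by Taylor approximation, with a separate derivation for each. This paper gives a much shorter proof. The tangent line of a GP is again Gaussian, so one application of the chain rule yields all three exact formulas. One quadratic expansion yields both approximations. No conditional distribution, integration by parts or softmax Hessian is needed. Three of the five formulas are false as originally printed: we give a counterexample and prove the corrected versions, with no additional assumption. We also obtain a short proof of completeness and an error bound for the two approximations that does not depend on the number of classes.
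\end{abstract}

\section{Introduction}
Feature attribution explains a prediction by dividing it among the inputs of the model. Integrated Gradients \citep{sundararajan} do this by accumulating partial derivatives along the segment from a baseline to the input of interest. GPs suit the method well, since a GP and its derivatives are jointly Gaussian. With a non-Gaussian likelihood, however, the prediction is a non-linear function of the latent process, and even the mean attribution requires a calculation.

\textbf{Problem.} \citet[Theorem 1]{seitz} carries out this calculation for Sparse Variational GPs (SVGPs) with the square, exponential, probit, sigmoid and softmax inverse links. The proof conditions the derivative on the function value and then splits into five cases. Along the way it evaluates four Gaussian integrals and expands two families of Hessian matrices. We look for a proof that avoids this work.

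\textbf{Contribution.} Let $X$ be the value of a GP at a point and $Y$ a partial derivative there. The quantity to be found is $\E[g'(X)Y]$, the slope at $t=0$ of $\E[g(X+tY)]$. As $X+tY$ is a single Gaussian variable, the exact formulas follow from the chain rule. For the approximate formulas we expand first and specify the inverse link afterwards, which makes sigmoid and softmax the same calculation. The whole proof is in Appendices B, C.1 and C.2 and uses no result of \citet{seitz}.

The exponential, probit and sigmoid formulas in the original statement contain algebraic slips and cannot be proved as printed. Section 5 lists the corrections and shows that they are necessary. We add three by-products, none of which is needed for the main proof: an explicit softmax formula, a short proof of completeness, and a bound on the Taylor error.

\textbf{Related work.} Integrated Gradients for GP regression with Gaussian likelihood are treated by \citet{butler}. For non-linear links, the work closest to our argument is \citet{baehrens}, who explain a GP classifier by differentiating its closed-form probit prediction in the input; see also \citet{paananen}. Their gradient coincides with the corrected probit summand below, so the idea of differentiating a closed-form prediction is not ours. To turn such a gradient into a mean attribution, one has to exchange an expectation with a derivative of the process. \citet{seitz} asserts this exchange but does not use it to evaluate the summands. Passing to the tangent makes it unnecessary for the main theorem, since only the pair $(X,Y)$ is involved.

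Gradients of Gaussian expectations are a classical subject \citep{price,bonnet,stein}, reviewed and extended by \citet{lin}. Stein's identity offers another route to the exact formulas: integrate by parts, then evaluate both $\E[g'(X)]$ and $\E[g''(X)]$ for each link. We need only the familiar values of $\E[g(X)]$. Our Lemma 2 is ordinary differentiation under the expectation, as in pathwise gradient estimators \citep{rezende}. For $g=\exp$ it is the textbook device of differentiating a moment generating function. Second-order approximations of sigmoid and softmax means are discussed by \citet{daunizeau}. The tools are thus standard, and what we contribute is the reduction of the theorem to them.

\textbf{Outline.} Sections 2 and 3 describe the model and the attributions. Section 4 states the results, Section 5 compares them with the printed formulas, and Section 6 discusses their scope. Proofs are in the appendices.

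\textbf{Notation.} We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $s(z)=1/(1+e^{-z})$ for the sigmoid, and $S_c(\bz)=e^{z_c}/\sum_j e^{z_j}$ for the softmax. The symbol $\partial_j$ is the partial derivative in the $j$-th coordinate, $\delta_{ij}$ is the Kronecker delta, and $|\cdot|$ is the Euclidean norm. Gaussian vectors may be degenerate. Appendix A translates our symbols into those of \citet{seitz}.

\section{Sparse variational posteriors and their derivatives}
An SVGP \citep{titsias,hensman} has a centered prior with kernel $\kappa_0$, inducing locations $\bZ$ with Gram matrix $\bK$, and a distribution $\mathcal N(\mathbf a,\mathbf S)$ for the inducing variables. Its variational posterior is the GP with mean and kernel
\begin{equation}\label{posterior}
\begin{split}
\mu(\bx)&=\kappa_0(\bx,\bZ)\bK^{-1}\mathbf a,\\
\kappa(\bx,\bx')&=\kappa_0(\bx,\bx')-\kappa_0(\bx,\bZ)\bK^{-1}(\bK-\mathbf S)\bK^{-1}\kappa_0(\bZ,\bx').
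\end{split}
\end{equation}
A model with $C$ outputs uses $C$ independent processes of this kind, $F=(f^{(1)},\dots,f^{(C)})$, with inputs in $\R^M$. Expectations are taken under this posterior.

The definition of the attributions presupposes that the derivative processes exist. We use only that $\partial_k f^{(j)}(\bx)$ is the limit in probability of its difference quotients. This covers both mean-square and pathwise derivatives.

\begin{lemma}\label{joint}
Fix an input $\bx_*$ and a feature $k$, and put $X=F(\bx_*)$ and $Y=\partial_kF(\bx_*)$. The pairs $(X_j,Y_j)$, $j=1,\dots,C$, are independent and Gaussian, with
\begin{equation}\label{moments}
\begin{aligned}
m_j&:=\E[X_j]=\mu^{(j)}(\bx_*), & v_j&:=\Var(X_j)=\kappa^{(j)}(\bx_*,\bx_*),\\
d_j&:=\E[Y_j]=\partial_k\mu^{(j)}(\bx_*),\qquad & b_j&:=\Cov(X_j,Y_j)=\partial_k\kappa^{(j)}(\bx_*,\bx_*).
\end{aligned}
\end{equation}
The last derivative acts on the first argument of the kernel.
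\end{lemma}

Appendix B gives the proof. We also write $w_j=\Var(Y_j)$, $\bmean=\E[X]$ and $\bd=\E[Y]$, and we drop the index $j$ when $C=1$.

\section{Attribution by Integrated Gradients}
Let $G:\R^C\to\R$ be the output of the inverse link-function that is to be explained, written $g$ when $C=1$. Given a target $\bx$, a baseline $\bx^B$ and the points $\bx_{(r)}=\bx^B+\frac rR(\bx-\bx^B)$, the Riemann-sum Integrated Gradient of feature $k$ is
\begin{equation}
\IG_k=\frac{x_k-x^B_k}{R}\sum_{r=1}^R\nabla G(F(\bx_{(r)}))^T\,\partial_kF(\bx_{(r)}).
\end{equation}
Its mean is therefore
\begin{equation}\label{meanig}
\E[\IG_k]=\frac{x_k-x^B_k}{R}\sum_{r=1}^R J_r,\qquad J_r=\E\big[\nabla G(X)^TY\big],
\end{equation}
where $X$ and $Y$ are taken at $\bx_*=\bx_{(r)}$. The task is to express $J_r$ through the moments \eqref{moments} at that point.

The \emph{second-order Taylor approximation} $\hat J_r$ is obtained by replacing $\nabla G(X)^TY$ with its quadratic Taylor polynomial in $(X,Y)$ about $(\bmean,\bd)$ and taking the mean. \citet{seitz} instead replaces $Y_j$ with $\ell_j(X)$, where
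\begin{equation}
\ell_j(\bz)=d_j+\frac{b_j}{v_j}(z_j-m_j),
\end{equation}
and expands in $X$ alone. That recipe gives $\sum_jT[\ell_j\,\partial_jG]$, with
\begin{equation}
T[H]=H(\bmean)+\frac12\sum_{i=1}^C v_i\,\partial_i^2H(\bmean).
\end{equation}
We will see that the two recipes agree. If $v_j=0$, then $b_j=0$, and we read $b_j/v_j$ as $0$.

\section{Mean attributions from the tangent of a Gaussian Process}
All five inverse links are smooth, with gradients of at most exponential growth. By the mean value theorem they satisfy, for some $A>0$,
\begin{equation}\label{growth}
|G(\bz)-G(\bz')|\le A\,e^{A(|\bz|+|\bz'|)}\,|\bz-\bz'|\qquad\text{for all }\bz,\bz'.
\end{equation}
This lets us read $J_r$ as a slope along the tangent $X+tY$.

\begin{lemma}\label{tangent}
Let $(X,Y)$ be jointly Gaussian. If $G$ satisfies \eqref{growth} and is almost surely differentiable at $X$, then
\begin{equation}
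\E\big[\nabla G(X)^TY\big]=\frac{d}{dt}\,\E[G(X+tY)]\Big|_{t=0}.
\end{equation}
\end{lemma}

The proof, in Appendix B, is one application of dominated convergence. We can now state the main theorem of \citet{seitz}, with the corrections described in Section 5.

\begin{theorem}\label{main}
For any SVGP posterior as in Section 2, any target, baseline and feature, and any $R\ge1$, the mean Integrated Gradient is \eqref{meanig} with the following summands.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|l}
\hline
\textbf{Predictive mean} & \textbf{Summand} $J_r$\\
\hline\hline
$\E[f(\bx)^2]$ & $=2md+2b$\\
$\E[\exp f(\bx)]$ & $=e^{m+v/2}\,(d+b)$\\
$\E[\Phi(f(\bx))]$ & $=\dfrac{1}{\sqrt{2\pi(1+v)}}\exp\Big(-\dfrac{m^2}{2(1+v)}\Big)\Big(d-\dfrac{mb}{1+v}\Big)$\\
$\E[s(f(\bx))]$ & $\approx d\,s'(m)+\frac12\,v\,d\,s'''(m)+b\,s''(m)$\\
$\E[S_c(F(\bx))]$ & $\approx T[H_c]-\sum_{j\ne c}T[H_{cj}]$\\
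\hline
\end{tabular}
\end{center}
Here $H_c=S_c(1-S_c)\ell_c$ and $H_{cj}=S_cS_j\ell_j$. The sign $\approx$ means that the expression equals $\hat J_r$. In both of these rows, $\hat J_r=\sum_jT[\ell_j\,\partial_jG]$.
\end{theorem}

The proof is in Appendices C.1 and C.2. The last row can also be made explicit. With $p_i=S_i(\bmean)$ and $\tilde d_i=d_i-\sum_jp_jd_j$, Appendix C.3 shows that
\begin{equation}\label{explicit}
\hat J_r=p_c\bigg[\tilde d_c+\sum_{i=1}^C\Big\{\big(b_i+\tfrac12v_i\tilde d_c\big)(\delta_{ic}-p_i)(1-2p_i)+\tfrac12v_ip_i\tilde d_i\,(4p_i-1-2\delta_{ic})\Big\}\bigg].
\end{equation}
Given the moments, this takes $O(C)$ operations.

Lemma \ref{tangent} also gives completeness, the subject of \citet[Theorem 2]{seitz}, without the bounds on Gaussian suprema used there. The proof is in Appendix D.

\begin{theorem}\label{complete}
Let $F$ be a vector-valued GP, with possibly dependent components, that is continuously differentiable in mean square, and let $G$ satisfy \eqref{growth}. Suppose that for each $\bx_*$ on the segment from $\bx^B$ to $\bx$, the gradient $\nabla G$ almost surely exists and is continuous at $F(\bx_*)$. Then
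\begin{equation}
\sum_{k=1}^M\E[\IG_k]\longrightarrow\E[G(F(\bx))]-\E[G(F(\bx^B))]\qquad\text{as }R\to\infty.
\end{equation}
\end{theorem}

All five links meet the conditions on $G$. The original statement asks only for growth bounds on a gradient that is continuous almost everywhere. For locally Lipschitz $G$ those bounds imply \eqref{growth}. Some such continuity is needed, since a step function has zero derivative almost everywhere and so receives zero attributions.

The original theorem gives no error estimate for its last two rows. Appendix E proves the following one.

\begin{theorem}\label{error}
For the sigmoid, $|J_r-\hat J_r|\le\frac1{32}|d|v^2+\frac18|b|v$. For the softmax with any number of classes,
\begin{equation}
|J_r-\hat J_r|\le480\,\bar d\,\bar v^2+192\,\bar b\,\bar v,
\end{equation}
where $\bar d=\max_j|d_j|$, $\bar b=\max_j|b_j|$ and $\bar v=\max_jv_j$.
\end{theorem}

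\section{Comparison with the printed formulas}
\subsection{The corrections}
The square row is unchanged. Appendices C.2--C.4 of \citet{seitz} take the regression coefficient of $Y$ on $X$ to be $b/w$. The correct value is $b/v$, as in Lemma 2 and Appendix C.1 of that paper. As a result, the printed exponential and probit rows have $bv/w$ where Theorem \ref{main} has $b$. The printed sigmoid row,
\begin{equation}\label{printed}
d\,s'(m)+\tfrac12\,d\,s'''(m)+\frac bw\,s''(m),
\end{equation}
has the same slip and also omits the factor $v$ that multiplies the last two terms in a second-order expansion.

The softmax row is unchanged, provided the printed sum over $j\ne c$ is read as covering both terms of $T[H_{cj}]$. Our $H_c$ and $H_{cj}$ are the products from which the original Appendix C.5 starts. Their expansions there contain misprints; for instance, the last term of the simplified Hessian of $H_c$ loses a factor $2$.

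\subsection{A counterexample}
Take $\kappa_0(x,x')=xx'$ on $(0,\infty)$, with one inducing location at $1$ and inducing distribution $\mathcal N(1,\sigma^2)$. By \eqref{posterior}, $f(x)=xW$ with $W\sim\mathcal N(1,\sigma^2)$. For $x^B=1$, $x=2$ and $R=1$, the mean attribution is $\E[Wg'(2W)]$, and
\[
m=2,\qquad d=1,\qquad v=4\sigma^2,\qquad b=2\sigma^2,\qquad w=\sigma^2.
\]

\textbf{Exponential.} For $\sigma=1$, differentiating $\E[e^{xW}]=e^{x+x^2/2}$ at $x=2$ gives $3e^4$. The printed formula gives $9e^4$.

\textbf{Probit.} For $\sigma=1$, the prediction $\Phi(x/\sqrt{1+x^2})$ is increasing, and the last factor in our formula is $1/5$. In the printed formula it is $-11/5$, so the attribution has the wrong sign.

\textbf{Sigmoid.} As $\sigma\to0$, both the mean attribution and its Taylor approximation tend to $s'(2)\approx0.105$. Expression \eqref{printed} is about $-0.036$ for every $\sigma>0$.

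\section{Discussion}
The variance of the tangent $X+tY$ is $v+2tb+t^2w$. This explains the form of the results: $b$ is half the rate at which the latent variance changes, while $w$ enters only at second order and cannot affect a mean attribution.

\textbf{Limitations.} The last two rows of Theorem \ref{main} remain approximations. Theorem \ref{error} is informative only for small posterior variance, and its softmax constants are crude. At large variance, second-order approximations of these links are known to be poor \citep{daunizeau}.

\textbf{Other directions.} The proof never uses the particular form \eqref{posterior}, so it also applies to Gaussian posteriors from Laplace's method or expectation propagation, with independent latent processes when $C>1$. Further exact rows can be obtained from \eqref{chain} for any smooth link that satisfies \eqref{growth} and has a known Gaussian mean.

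\appendix

\section{List of symbols}
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
\textbf{Symbol} & \textbf{Meaning at $\bx_{(r)}$} & \textbf{In \citet{seitz}}\\
\hline
$m$ & mean of $f$ & $m_{(r)|\mathbf f_U}$\\
$v$ & variance of $f$ & $k_{(r)|\mathbf f_U}$\\
$d$ & mean of $\partial_kf$ & $m^{\partial_k}_{(r)|\mathbf f_U}$\\
$b$ & covariance of $f$ and $\partial_kf$ & $k^{\partial_k}_{(r)|\mathbf f_U}$\\
$w$ & variance of $\partial_kf$ & $k^{\partial_k\partial_k'}_{(r)|\mathbf f_U}$\\
$H_c,\ H_{cj}$ & softmax integrands & $H^k_{c(r)},\ H^k_{cj(r)}$\\
\hline
\end{tabular}
\end{center}

\section{Proofs of Lemmas 1 and 2}
\begin{proof}[Proof of Lemma \ref{joint}]
The $j$-th pair depends only on $f^{(j)}$, which gives independence. Drop $j$ and let $\mathbf e_k$ be the $k$-th unit vector. The quotient $(f(\bx_*+h\mathbf e_k)-f(\bx_*))/h$ is jointly Gaussian with $f(\bx_*)$. Its mean and its covariance with $f(\bx_*)$ are the corresponding difference quotients of $\mu$ and $\kappa(\cdot,\bx_*)$. Now let $h\to0$: a limit in probability of Gaussian vectors is Gaussian, and means and covariances converge.
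\end{proof}

\begin{proof}[Proof of Lemma \ref{tangent}]
As $t\to0$, the quotient $(G(X+tY)-G(X))/t$ tends almost surely to $\nabla G(X)^TY$. For $0<|t|\le1$, \eqref{growth} bounds its absolute value by $A|Y|e^{A(2|X|+|Y|)}$. Gaussian vectors have all exponential moments, so this bound and $G(X)$ are integrable, and dominated convergence applies.
\end{proof}

\section{Proof of Theorem 1}
\subsection{The square, exponential and probit inverse link-functions}
Let $\Psi(m,v)=\E[g(W)]$ for $W\sim\mathcal N(m,v)$. For the three links, in order,
\begin{equation}\label{psi}
\Psi(m,v)=m^2+v,\qquad \Psi(m,v)=e^{m+v/2},\qquad \Psi(m,v)=\Phi\Big(\frac{m}{\sqrt{1+v}}\Big).
\end{equation}
These are standard \citep[for the third, see][]{rasmussen}. The first is the definition of the variance. The second follows by integrating $e^{\sqrt v z}\phi(z)=e^{v/2}\phi(z-\sqrt v)$. For the third, take a standard normal $\varepsilon$ independent of $W$; then $\E[\Phi(W)]=P(\varepsilon-W\le0)$ and $\varepsilon-W\sim\mathcal N(-m,1+v)$.

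By Lemma \ref{joint}, $X+tY\sim\mathcal N(m+td,\,v+2tb+t^2w)$. The expressions \eqref{psi} are smooth for $v>-1$, so Lemma \ref{tangent} and the chain rule give, also when $v=0$,
\begin{equation}\label{chain}
J_r=\frac{d}{dt}\,\Psi(m+td,\,v+2tb+t^2w)\Big|_{t=0}=d\,\frac{\partial\Psi}{\partial m}+2b\,\frac{\partial\Psi}{\partial v}.
\end{equation}
Inserting \eqref{psi} yields
\[
2md+2b,\qquad e^{m+v/2}(d+b),\qquad \frac1{\sqrt{1+v}}\,\phi\Big(\frac m{\sqrt{1+v}}\Big)\Big(d-\frac{mb}{1+v}\Big),
\]
which are the first three rows.

\subsection{The sigmoid and softmax inverse link-functions}
Let $G$ be smooth, put $\xi=X-\bmean$ and $\eta=Y-\bd$, and evaluate all derivatives of $G$ at $\bmean$. Apart from linear terms, which have mean zero, the quadratic Taylor polynomial of $\partial_jG(X)\,Y_j$ is
\[
d_j\,\partial_jG+\frac{d_j}2\sum_{i,l}\xi_i\xi_l\,\partial_i\partial_l\partial_jG+\eta_j\sum_i\xi_i\,\partial_i\partial_jG .
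\]
By Lemma \ref{joint}, $\E[\xi_i\xi_l]=\delta_{il}v_i$ and $\E[\xi_i\eta_j]=\delta_{ij}b_j$. Hence
\begin{equation}\label{taylor}
\hat J_r=\sum_j\Big(d_j\,\partial_jG+\frac{d_j}2\sum_iv_i\,\partial_i^2\partial_jG+b_j\,\partial_j^2G\Big)=\sum_jT[\ell_j\,\partial_jG].
\end{equation}
The second equality is the product rule, since $\ell_j$ is affine with $\ell_j(\bmean)=d_j$ and $v_i\,\partial_i\ell_j=\delta_{ij}b_j$.

For $C=1$ and $G=s$, the middle expression in \eqref{taylor} is the fourth row. For $G=S_c$, the right-hand expression is the fifth row, because $\partial_cS_c=S_c(1-S_c)$ and $\partial_jS_c=-S_cS_j$ for $j\ne c$. This proves Theorem \ref{main}. \qed

\subsection{The explicit softmax formula}
The middle expression in \eqref{taylor} is the derivative at $t=0$ of
\[
G(\bmean+t\bd)+\frac12\sum_i(v_i+2tb_i)\,\partial_i^2G(\bmean+t\bd).
\]
For $G=S_c$ we have $\partial_i^2S_c=S_c(\delta_{ic}-S_i)(1-2S_i)$. The derivative of $S_i(\bmean+t\bd)$ at $t=0$ is $p_i\tilde d_i$, and the derivative of $(\delta_{ic}-p)(1-2p)$ in $p$ is $4p-1-2\delta_{ic}$. The product rule now gives \eqref{explicit}.

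\section{Proof of Theorem 2}
For $\alpha\in[0,1]$ put $\bx_\alpha=\bx^B+\alpha(\bx-\bx^B)$ and $X_\alpha=F(\bx_\alpha)$. The mean-square derivative of $X_\alpha$ is $Y_\alpha=\sum_k(x_k-x_k^B)\,\partial_kF(\bx_\alpha)$. The Gaussian vectors $(X_\alpha,Y_\alpha)$ are mean-square continuous on $[0,1]$. Their means and covariances are therefore bounded, and so each exponential moment of $|X_\alpha|+|Y_\alpha|$ is bounded uniformly in $\alpha$. By \eqref{growth} and the Cauchy--Schwarz inequality, for $\alpha+t\in[0,1]$,
\[
\big|\E[G(X_{\alpha+t})]-\E[G(X_\alpha+tY_\alpha)]\big|\le\text{const}\cdot\big(\E|X_{\alpha+t}-X_\alpha-tY_\alpha|^2\big)^{1/2}=o(t).
\]
By Lemma \ref{tangent}, the function $\alpha\mapsto\E[G(X_\alpha)]$ thus has derivative $\psi(\alpha)=\E[\nabla G(X_\alpha)^TY_\alpha]$.

The variable $\nabla G(X_\alpha)^TY_\alpha$ is continuous in probability as a function of $\alpha$, by the continuous mapping theorem. It is bounded in $L^2$, since \eqref{growth} gives $|\nabla G(\bz)|\le Ae^{2A|\bz|}$. Hence $\psi$ is continuous, and
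\[
\sum_k\E[\IG_k]=\frac1R\sum_{r=1}^R\psi(r/R)\longrightarrow\int_0^1\psi(\alpha)\,d\alpha=\E[G(X_1)]-\E[G(X_0)].
\]
This is the claim. \qed

\section{Proof of Theorem 3}
We use the standard Gaussian interpolation argument, based on the identity of \citet{stein}: if a vector $V$ and a scalar $W$ are jointly Gaussian, and $h$ is smooth and bounded with bounded gradient, then
\begin{equation}\label{steinid}
\E\big[h(V)(W-\E[W])\big]=\sum_i\Cov(V_i,W)\,\E[\partial_ih(V)].
\end{equation}
To see this, write $(V,W)$ as an affine image of a standard normal vector and integrate by parts in each coordinate.

Let $G$ be $s$ or $S_c$, so that all derivatives of $G$ are bounded. Define
\[
h_1=\sum_jd_j\,\partial_jG,\qquad h_2=\sum_jb_j\,\partial_j^2G,\qquad L=\frac12\sum_iv_i\,\partial_i^2 .
\]
By \eqref{steinid} and \eqref{taylor},
\[
J_r=\E[h_1(X)]+\E[h_2(X)],\qquad \hat J_r=h_1(\bmean)+Lh_1(\bmean)+h_2(\bmean).
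\]
For $h$ bounded with bounded derivatives of all orders, put $u_h(\tau)=\E[h(\bmean+\sqrt\tau\,\xi)]$, where $\xi=X-\bmean$. Differentiating and applying \eqref{steinid} gives $u_h'=u_{Lh}$ on $(0,1]$, and by continuity also at $0$. Taylor's theorem on $[0,1]$, applied to $u_{h_1}$ and $u_{h_2}$, yields
\begin{equation}\label{generalbound}
|J_r-\hat J_r|\le\tfrac12\sup|L^2h_1|+\sup|Lh_2|\le\tfrac18N_5\,\bar d\,\bar v^2+\tfrac12N_4\,\bar b\,\bar v,
\end{equation}
where $N_n=\sup_{\bz}\sum_{i_1,\dots,i_n}|\partial_{i_1}\cdots\partial_{i_n}G(\bz)|$.

\textbf{Sigmoid.} With $p=s'\in(0,\frac14]$ and $y=1-2s\in(-1,1)$, we have $s^{(4)}=p\,y(3y^2-2)$ and $s^{(5)}=p\,(1-30p+120p^2)$. In each case the factor multiplying $p$ has absolute value at most $1$. So $N_4,N_5\le\frac14$.

\textbf{Softmax.} A monomial $P=\prod_iS_i^{n_i}$ of degree $q$ satisfies $\partial_iP=n_iP-qS_iP$. These two terms have degree at most $q+1$, and their absolute values, summed over $i$, total $2qP$. Starting from $S_c\le1$, the $l$-th differentiation therefore multiplies the total absolute value of all terms by at most $2l$. So $N_n\le2^nn!$, and in particular $N_4\le384$ and $N_5\le3840$.

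Substituting these values into \eqref{generalbound} gives both bounds. \qed

\end{document}
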